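\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\bar{\mathrm{X}}_{n}}
\newcommand{\Xh}{\widehat{\mathrm{X}}}
\newcommand{\Tn}{\mathrm{T}_{n}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof that a Distributionally Robust Estimator\\ Dominates the Empirical Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By comparing the data with a Gaussian sample, we prove in a few lines the theorem of Koumpis and Kalogerias that a skewness correction improves on the empirical average under negative excess kurtosis. The only calculation is the value of one polynomial at $(1,0,\dots,0)$. The proof gives the exact range of the tuning parameter, which corrects a constant in the original statement, and it carries over to every dimension.
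\end{abstract}

\section{Introduction}
Our goal is to give a simple proof of the main theorem of \citet{KK}, by which an estimator that arises in distributionally robust optimization (DRO) has smaller mean squared error than the empirical average.

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X\sim\mu$ with central moments $m_2$ and $m_4<\infty$, and let $\mu_n$ be their empirical measure. Put
\begin{align}
\Xb=\frac1n\sum_{i}X_i,\qquad \Tn=\frac1n\sum_i(X_i-\Xb)^3,\qquad g(\mu)=3m_2^2-m_4,\qquad c_n=\frac{(n-1)(n-2)}{n^3}. \label{notation}
\end{align}
The measure $\mu$ is platykurtic, that is, its excess kurtosis $\kappa=-g(\mu)/m_2^2$ is negative, exactly when $g(\mu)>0$. The theorem says that for such $\mu$ and $n\geq3$, the estimator $\Xb+\lb\Tn$ beats $\Xb$ for small $\lb>0$. After the square is expanded, all of the work lies in the identity
\begin{align}
\E\big[(\Xb-\E X)\,\Tn\big]=-c_n\,g(\mu). \label{key}
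\end{align}
\citet[Appendix B]{KK} obtain it by writing eight mixed moments of $X_i$ and $\Xb$ in terms of the raw moments of $\mu$. The kurtosis appears only after these expansions have been collected and most terms have cancelled. This raises the following question:
\begin{center}
\textit{Can one see that the kurtosis decides the matter without computing any of these moments?}
\end{center}
One can. For centered data, $\Xb\Tn$ is a quartic form in the sample, and its mean is zero if the sample is Gaussian. Passing from the Gaussian law to $\mu$, with the variance fixed, affects only the monomials $x_i^4$, and lowers the mean of each by $g(\mu)$. Their common coefficient is the value of the form at $(1,0,\dots,0)$, which is $c_n/n$. This is (\ref{key}).

The ingredients have a long history. Exchanging variables for Gaussians with the same first two moments is the idea of \citet{Lindeberg}. For $n\geq3$, only in Gaussian samples do the residuals $X_i-\Xb$ fail to help in predicting $\Xb$ in mean square \citep{KLR}. Correcting $\Xb$ by polynomials in the residuals, and by sample central moments in particular, is the subject of polynomial Pitman estimation; see \citet{KKF} and \citet[Section 7]{KYBM}. Identity (\ref{key}) is itself classical: since $\Tn=nc_nk_3$, it is the formula $\operatorname{cov}(k_1,k_3)=(m_4-3m_2^2)/n$ for the $k$-statistics of \citet{Fisher}. That formula is quick to derive once the calculus of joint cumulants and $k$-statistics has been set up \citep{McCullagh}. The argument above needs neither that calculus nor the moment expansions, and it is this argument, not the identity, that we offer. On the side of DRO, \citet{AP} and \citet{GKL} study when a small amount of robustness improves on the sample average approximation. The estimator considered here originates in \citet{KCPR}.

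In informal terms, the two results of \citet{KK} are as follows. The first accounts for the name of the estimator (see Theorem \ref{dro}).
\begin{informal}
For small multipliers, the risk-constrained estimator minimizes the worst-case mean squared error over a $\chi^2$-ball.
\end{informal}
The second is the main one (see Theorems \ref{main} and \ref{full}).
\begin{informal}
Let $\mu$ be platykurtic and $n\geq3$. For $\lb>0$, the estimator $\Xb+\lb\Tn$ strictly dominates $\Xb$ if and only if $\lb\,\E\Tn^2<2c_ng(\mu)$. The empirical risk-constrained estimator, of which $\Xb+\lb\Tn$ is a simplification, strictly dominates $\Xb$ for all small positive multipliers.
\end{informal}
Complete proofs are given in the appendices and use no result of \citet{KK}. The proof of Theorem \ref{main}, which opens Appendix B, can be read on its own.

\section{The risk-constrained estimator and its distributional robustness}\label{secdro}
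In this section $X\sim\mu$ takes values in $\R^d$. Throughout the paper we work under the following condition, which every platykurtic measure satisfies.
\begin{assumption}
The moment $\E\|X\|^4$ is finite.
\end{assumption}
Let $Y=X-\E X$, $\Sigma=\E YY^\top$ and $\tau=\E[\|Y\|^2Y]$. The risk-constrained estimator with multiplier $\lambda\geq0$ is
\begin{align}
\Xh_\lambda(\mu)=\E X+2\lambda(I+4\lambda\Sigma)^{-1}\tau. \label{est}
\end{align}
This agrees with \citet[Eq.~(8)]{KK}, because $\E[\|X\|^2X]-\E\|X\|^2\,\E X=\tau+2\Sigma\,\E X$. With $\Sigma^+$ the pseudoinverse of $\Sigma$, their threshold $\gamma^\star$ is
\begin{align*}
\gamma(\mu)=2\tr\Sigma+\tfrac12\|\Sigma^+\tau\|^2.
\end{align*}
For probability measures $\nu\ll\mu$, write $f(\nu,x)=\E_\nu\|X-x\|^2$ and $\chi^2(\nu\|\mu)=\E_\mu(\mathrm{d}\nu/\mathrm{d}\mu-1)^2$.

\begin{theorem}[Saddle point]\label{dro}
Let $\lambda\geq0$ satisfy $\lambda\gamma(\mu)\leq1$. Put $\Xh=\Xh_\lambda(\mu)$, $Z=\|X-\Xh\|^2$ and $\rho=4\lambda^2\var_\mu Z$. Then $\mathrm{d}\nu^\star=\big(1+2\lambda(Z-\E_\mu Z)\big)\mathrm{d}\mu$ is a probability measure with $\chi^2(\nu^\star\|\mu)=\rho$, and
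\begin{align}
f(\nu,\Xh)\leq f(\nu^\star,\Xh)\leq f(\nu^\star,x)\qquad\text{whenever }\chi^2(\nu\|\mu)\leq\rho\text{ and }x\in\R^d. \label{saddle}
\end{align}
Hence $\Xh$ minimizes $x\mapsto\sup\{f(\nu,x):\chi^2(\nu\|\mu)\leq\rho\}$.
\end{theorem}
This is Theorem 1 of \citet{KK}, with the radius written out in terms of the multiplier. The left inequality in (\ref{saddle}) is the familiar Cauchy--Schwarz link between $\chi^2$-balls and the variance \citep{DN}.

\section{Mean squared error by comparison with a Gaussian sample}\label{secmse}
For $d=1$, the estimator $\Xh_\lambda(\mu_n)$ equals $\Xb$ plus a data-dependent multiple of $\Tn$. \citet{KK} replace that multiple by a constant $\lb$, and their Theorem 2 concerns the resulting simplified estimator. Here is that theorem in its sharp form.

\begin{theorem}[Strict domination, with the exact range]\label{main}
Let $d=1$, $n\geq3$ and $\lb>0$. Then
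\begin{align}
\E|\Xb+\lb\Tn-\E X|^2-\E|\Xb-\E X|^2=\lb\big(\lb\,\E\Tn^2-2c_ng(\mu)\big), \label{risk}
\end{align}
where both sides may be $+\infty$. Thus $\Xb+\lb\Tn$ strictly dominates $\Xb$ if and only if $\lb\,\E\Tn^2<2c_ng(\mu)$. In particular, if $g(\mu)>0$ and $\epsilon>0$, it does so whenever
\begin{align}
0<\lb<\frac{(n-1)(n-2)}{n^3}\cdot\frac{2g(\mu)}{\E\Tn^2+\epsilon}. \label{range}
\end{align}
\end{theorem}

The range (\ref{range}) is the one that \citet[Eq.~(38)]{KK} derive. The statement of their Theorem 2 shows the larger endpoint $8g(\mu)/\big(n(\E\Tn^2+\epsilon)\big)$, which comes from bounding the endpoint of (\ref{range}) from above in the last display of their proof. With that endpoint the statement is false. Let $X=\pm1$ with equal probabilities and $n=3$. Then $(\Xb,\Tn)$ equals $\pm(1,0)$ with probability $1/4$ and $\pm(1/3,-16/27)$ otherwise. We have $g(\mu)=2$ and $\E\Tn^2=64/243$, so for $\epsilon=1$ the larger endpoint exceeds $4$. Yet $\lb=9/4$ gives $|\Xb+\lb\Tn|=1$ on every sample, so the mean squared error is $1$, against $1/3$ for $\Xb$. Since Theorem \ref{main} is an equivalence, it covers every $\lb>0$ for which the conclusion is true.

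The abstract and Informal Theorem 2 of \citet{KK} speak of the unsimplified estimator $\Xh_\lambda(\mu_n)$ and of all platykurtic measures. These include measures with $\E\Tn^2=\infty$, for which (\ref{range}) is empty. That version follows from (\ref{key}) by dominated convergence. The Gaussian comparison does not depend on the dimension, so we state the result in $\R^d$, a case which they leave open. Define
\begin{align*}
g(\mu)=\E\|G\|^4-\E\|X-\E X\|^4,\qquad G\sim\mathcal{N}(0,\Sigma),
\end{align*}
which agrees with (\ref{notation}) when $d=1$.

\begin{theorem}[Strict domination by the unsimplified estimator]\label{full}
Let $d\geq1$, $n\geq3$ and $g(\mu)>0$. There is $\lambda_n>0$, depending on $\mu$, such that
\begin{align}
\E\|\Xh_\lambda(\mu_n)-\E X\|^2<\E\|\Xb-\E X\|^2\qquad\text{for all }0<\lambda<\lambda_n. \label{fulldom}
\end{align}
The same holds for the capped estimator $\Xh_\ell(\mu_n)$, where $\ell=\min\{\lambda,1/\gamma(\mu_n)\}$ and $1/0=\infty$. If $m_6=\E\|X-\E X\|^6$ is finite, then for the uncapped estimator one may take $\lambda_n=c_ng(\mu)/(32m_6)$.
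\end{theorem}

For $d=1$ we have $g(\mu)=|\kappa|m_2^2$, and $2/(9n)\leq c_n\leq1/n$. The explicit threshold is therefore of the order $|\kappa|/n$ announced by \citet{KK}. Without a sixth moment, $\lambda_n=O(|\kappa|/n)$ can still be arranged by decreasing $\lambda_n$, but we give no lower bound on its order. By Theorem \ref{dro} applied to $\mu_n$, the capped estimator solves a $\chi^2$-DRO problem on every sample, with a radius that depends on the sample.

\section{Conclusion and future work}
The covariance of $\Xb$ and $\Tn$ vanishes for Gaussian data, and it can tell $\mu$ from a Gaussian of the same variance only through the fourth moment. This observation proves the domination theorem with its exact range, explains the role of the excess kurtosis, and applies in every dimension. As in the original result, the admissible multipliers depend on $\mu$. How to select them from the data while keeping domination at a fixed sample size is a question that we have not addressed.

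\appendix

\section{Appendix A (Proof of Section \ref{secdro})}
\begin{proof}[Proof of Theorem \ref{dro}]
Unmarked expectations are taken under $\mu$. Let $u=\Xh-\E X$, so that $u=2\lambda\tau-4\lambda\Sigma u$ and $Z=\|Y-u\|^2$. Let $w=1+2\lambda(Z-\E Z)$. Then $\E w=1$ and $\E(w-1)^2=\rho$.

The vector $Y$ lies almost surely in the range of $\Sigma$, hence so does $\tau$. For each eigenvalue $s>0$ of $\Sigma$ we have $2\lambda/(1+4\lambda s)\leq1/(2s)$, and so $\|u\|\leq\frac12\|\Sigma^+\tau\|$. It follows that $2\lambda\E Z=2\lambda(\tr\Sigma+\|u\|^2)\leq\lambda\gamma(\mu)\leq1$. Thus $w\geq0$, and $\nu^\star$ is a probability measure.

Since $\E[wY]=2\lambda\E[ZY]=2\lambda(\tau-2\Sigma u)=u$, the mean of $\nu^\star$ is $\Xh$. This gives the right inequality in (\ref{saddle}). For the left one, let $v=\mathrm{d}\nu/\mathrm{d}\mu$. By Cauchy--Schwarz,
\[
\E[vZ]-\E Z=\E[(v-1)(Z-\E Z)]\leq\sqrt{\rho\var Z}=2\lambda\var Z=\E[wZ]-\E Z. \qedhere
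\]
\end{proof}

\section{Appendix B (Proofs of Section \ref{secmse})}
\begin{proof}[Proof of Theorem \ref{main}]
Translating the data does not change $\Tn$, so assume $\E X=0$. Write $\Xb\Tn=q(X_1,\dots,X_n)$, where $q$ is a symmetric homogeneous polynomial of degree four.

Let $G_1,\dots,G_n$ be independent $\mathcal{N}(0,m_2)$ variables. Their average $\bar G$ is uncorrelated with each residual $G_i-\bar G$, hence independent of the vector of residuals. As $\E\bar G=0$, we get $\E q(G_1,\dots,G_n)=0$.

Now compare the two samples, one monomial of $q$ at a time. A monomial in which some variable has exponent one has mean $0$ for both. A monomial $x_i^2x_j^2$ with $i\neq j$ has mean $m_2^2$ for both. There remain the $n$ monomials $x_i^4$, whose mean is $m_4$ in place of $3m_2^2$. Each has the coefficient
\[
q(1,0,\dots,0)=\frac1n\cdot\frac{(n-1)^3-(n-1)}{n^4}=\frac{c_n}{n}.
\]
Therefore $\E[\Xb\Tn]=c_n(m_4-3m_2^2)=-c_ng(\mu)$. Taking expectations in $(\Xb+\lb\Tn)^2-\Xb^2=\lb^2\Tn^2+2\lb\Xb\Tn$ gives (\ref{risk}), and the other assertions are read off from its sign.
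\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
Again assume $\E X=0$. Put $R_i=X_i-\Xb$, $\Sigma_n=n^{-1}\sum_iR_iR_i^\top$ and $\Tn=n^{-1}\sum_i\|R_i\|^2R_i$. Apply the preceding comparison to the quartic form $q=\langle\Xb,\Tn\rangle$, with $G_i\sim\mathcal{N}(0,\Sigma)$. Its Gaussian mean is zero as before. A monomial that involves more than one observation has degree one in some observation, or degree two in each of two, so its mean is the same for both samples. The monomials that involve only $x_i$ add up to $q(0,\dots,x_i,\dots,0)=c_n\|x_i\|^4/n$. Hence
\begin{align}
\E\langle\Xb,\Tn\rangle=-c_ng(\mu). \label{keyd}
\end{align}

Let $\ell$ be either $\lambda$ or $\min\{\lambda,1/\gamma(\mu_n)\}$, and let $\delta=\Xh_\ell(\mu_n)-\Xb=2\ell(I+4\ell\Sigma_n)^{-1}\Tn$. Then $\|\delta\|\leq2\lambda\|\Tn\|$, and on every sample $\delta/\lambda\to2\Tn$ as $\lambda\downarrow0$. Take the inner product of $\delta=2\ell\Tn-4\ell\Sigma_n\delta$ with $\delta$, and use $2ab-4b^2\leq a^2/4$, to obtain
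\[
\|\delta\|^2=\frac{\ell}{n}\sum_i\Big(2\|R_i\|^2\langle R_i,\delta\rangle-4\langle R_i,\delta\rangle^2\Big)\leq\frac{\lambda}{4n}\sum_i\|R_i\|^4.
\]
The difference of the two squared errors is $\Delta=2\langle\Xb,\delta\rangle+\|\delta\|^2$. We have shown that $\Delta/\lambda\to4\langle\Xb,\Tn\rangle$ and that $|\Delta|/\lambda\leq4\|\Xb\|\|\Tn\|+(4n)^{-1}\sum_i\|R_i\|^4$. This bound is integrable because $\E\|X\|^4<\infty$. By dominated convergence and (\ref{keyd}), $\E\Delta/\lambda\to-4c_ng(\mu)<0$. This proves (\ref{fulldom}) for both estimators.

For the explicit threshold, take $\ell=\lambda$ and $L=(n^{-1}\sum_i\|X_i\|^6)^{1/6}$, so that $\E L^6=m_6$. The inequalities of Jensen and Minkowski give $\|\Xb\|\leq L$, $\tr\Sigma_n\leq L^2$ and $n^{-1}\sum_i\|R_i\|^4\leq(2L)^4$. By Cauchy--Schwarz, $\|\Tn\|\leq L(2L)^2$, and so $\|\delta\|\leq8\lambda L^3$. Therefore
\[
\Delta=4\lambda\langle\Xb,\Tn\rangle-8\lambda\langle\Xb,\Sigma_n\delta\rangle+\|\delta\|^2\leq4\lambda\langle\Xb,\Tn\rangle+128\lambda^2L^6.
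\]
Thus $\E\Delta\leq4\lambda\big(32m_6\lambda-c_ng(\mu)\big)$, which is negative for $0<\lambda<c_ng(\mu)/(32m_6)$.
\end{proof}

\end{document}
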